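# Lossy Transmission of Correlated Sources over the Time-Asynchronous Gaussian Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memoryless correlated sources are to be reproduced, within given distortions, at the output of a Gaussian multiple access channel whose inputs are delayed by offsets known only to the receiver. The largest offset $\mathsf d_{\max}(n)$ tends to infinity but is $o(n)$ in the block length $n$. For two jointly Gaussian sources under squared error, we determine the entire distortion region for every correlation $|\rho|<1$, all powers and every bandwidth ratio. Separate source and channel coding attains it, although separation is known to be suboptimal on the synchronous channel. We obtain the same conclusion for any two finite-alphabet sources under logarithmic loss. For any number of Gaussian sources with nonsingular covariance, with fixed ratios among the powers and among the distortions, we show that separation is exactly optimal above a finite signal-to-noise ratio. The converses rest on a comparison of the asynchronous channel with a bank of parallel channels. Two examples show that separation can fail under other fidelity criteria or when a relay is added.

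## I. Introduction

Transmitters that observe correlated data can exploit a shared channel in ways that a digital interface does not allow. The standard schemes for doing so need corresponding symbols to reach the receiver together, which is hard to arrange among nodes with separate clocks. It is therefore important to know how much of the advantage of joint source-channel coding (JSCC) remains when the timing is uncertain.

For independent messages, the effect of asynchronism on a multiple access channel (MAC) is well understood. Offsets that are small relative to the block length leave the capacity region unchanged [2], and arbitrary offsets only remove its convex hull operation [3].

For correlated sources, separation is suboptimal on a general synchronous MAC [4]. For lossless transmission over Gaussian channels, it becomes optimal when the encoders do not know the channel phases [5], [6]. Ebrahimzadeh Saffar, Badiei Khuzani and Mitran [1] showed that unknown time offsets have the same effect, for $K$ users and, under gain conditions, with a relay. Their converse averages over random offsets to show that coherent combining is impossible.

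Lossy transmission is less well understood. Lapidoth and Tinguely [7] studied a bivariate Gaussian source on the synchronous Gaussian MAC with matched bandwidth. In the symmetric case they proved that uncoded transmission is optimal below a signal-to-noise ratio (SNR) threshold, and that separation is strictly suboptimal at every SNR unless the sources are independent. Lossy separation theorems are known for orthogonal links [8], [9], for independent sources [9], and for sources that are independent given suitable side information [10]. None of these covers correlated sources whose signals interfere, without side information.

The argument of [1] does not settle the lossy problem. It bounds the information that crosses the channel, but distributed lossy compression generally needs more rate than centralized compression. The converses that capture this excess [11]–[17] use the fact that the decoder receives separate messages, each depending on one source. A MAC output has no such structure. Indeed, the asynchronous channel still adds its inputs, and this is useful for some fidelity criteria (Remark 14).

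In this paper we adopt the model of [1] without the relay, which we call the time-asynchronous MAC (TA-MAC). We determine the optimal distortions, and prove that separation attains them, in three settings:

1. Two Gaussian sources with $|\rho|<1$ under squared error, for all powers and bandwidth ratios (Theorem 11). This solves the asynchronous version of the problem of [7].
2. Any two finite-alphabet sources under logarithmic loss, for all powers and bandwidth ratios (Theorem 12).
3. Any number of Gaussian sources with nonsingular covariance under squared error, above a finite SNR, when the ratios among the powers and among the distortions are fixed (Theorem 13).

Our key lemma compares the TA-MAC with parallel channels that carry the same inputs. Asymptotically, the TA-MAC conveys no more total information than they do, while it conveys exactly as much about one input when the others are known. The proof combines the random offsets of [1] with the known concavity of mutual information in the SNR matrix [18], [19]. The lemma lets us apply an inequality of Courtade and Jiao [14], [15] to a MAC output. For more than two sources we add a genie argument, which bounds the deviation of the error covariance linearly in a relative entropy.

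Section II states the problem and proves the key lemma. Sections III and IV contain the converse and achievability arguments. Section V gives the separation theorems and two examples of their limits, and Section VI concludes.

## II. Problem Statement and a Key Lemma

*Notation:* Logarithms are natural, and $[1,K]=\{1,\dots,K\}$. Bold letters denote blocks, and omitting the user index collects all users, as in $\mathbf X=(\mathbf X_1,\dots,\mathbf X_K)$. We write $M_{\mathcal A}$ for a principal submatrix, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

The source vectors $U[i]=(U_1[i],\dots,U_K[i])$, $i=1,\dots,m$, are i.i.d., and $K\ge2$. They are sent with codewords of length $n=\lceil\kappa m\rceil$, where $\kappa>0$ is the bandwidth ratio. The TA-MAC is

$$
Y[i]=\sum_{\ell=1}^K g_\ell X_\ell[i-d_\ell]+Z[i],\qquad i=0,\dots,n+\mathsf d_{\max}-1 .
$$

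Here $d_\ell\in\{0,\dots,\mathsf d_{\max}\}$, the inputs vanish outside $\{0,\dots,n-1\}$, and the noise is i.i.d. $\mathcal{CN}(0,N)$. Encoder $\ell$ has power $P_\ell$. Throughout, $\mathsf d_{\max}(n)\to\infty$ and $\mathsf d_{\max}(n)/n\to0$.

Let $\gamma_\ell=|g_\ell|^2P_\ell/N>0$, and let $T_d:\mathbb C^n\to\mathbb C^{n+\mathsf d_{\max}}$ be the isometry that delays a vector by $d$ places. After rescaling, the noise has unit variance and

$$
\mathbf Y=\sum_{\ell}T_{d_\ell}\mathbf X_\ell+\mathbf Z,\qquad \mathbb E\|\mathbf X_\ell\|^2\le n\gamma_\ell. \tag{1}
$$

The capacity region, in nats per source symbol, is

$$
\mathcal C=\Big\{R\ge0:\ \sum_{\ell\in\mathcal S}R_\ell\le C_{\mathcal S}\ \ \forall\mathcal S\subseteq[1,K]\Big\},\qquad C_{\mathcal S}=\kappa\log\Big(1+\sum_{\ell\in\mathcal S}\gamma_\ell\Big).
$$

For $K=2$ we write $C_1,C_2,C_{12}$.

**Definition 1.** A code consists of encoding functions $\mathbf X_\ell=f_\ell(\mathbf U_\ell)$ that meet the power constraints in (1), and a decoding function that maps $(\mathbf Y,d_1,\dots,d_K)$ to reconstructions $\hat{\mathbf U}_1,\dots,\hat{\mathbf U}_K$.

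For real Gaussian sources the distortion is $(u-\hat u)^2$. For finite-alphabet sources it is the logarithmic loss $-\log\hat u(u)$, where $\hat u$ is a probability mass function.

**Definition 2.** A vector $D=(D_1,\dots,D_K)$ is *achievable* if there is a sequence of codes with $m\to\infty$ whose expected per-letter distortion for each source $\ell$ is at most $D_\ell+o(1)$, uniformly over the offsets. It is *achievable by separation* if distributed source codes over noiseless links approach it with rates approaching a point of $\mathcal C$.

**Definition 3.** Let $\tau_1,\dots,\tau_K$ be independent and uniform on $\{0,\dots,\mathsf d_{\max}\}$. The *observation* is $O=(\mathbf Y,\tau)$, where $\mathbf Y$ is given by (1) with $d=\tau$. The *parallel outputs* are

$$
\mathbf Y_\ell=\mathbf X_\ell+\mathbf Z_\ell,\qquad \ell\in[1,K],
$$

where the $\mathbf Z_\ell\sim\mathcal{CN}(0,I_n)$, $\mathbf Z$ and $\tau$ are mutually independent.

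The following lemma allows arbitrary dependence among the inputs.

**Lemma 4.** *Let $(W,\mathbf X)$ be independent of the offsets and noises, with $\mathbb E\|\mathbf X_\ell\|^2\le n\gamma_\ell$. Put $\epsilon_n=\sum_\ell\sqrt{\gamma_\ell}\big/\sqrt{\mathsf d_{\max}+1}$. Then*

$$
I(\mathbf X;O|W)\le I(\mathbf X;\mathbf Y_1,\dots,\mathbf Y_K|W)+n\epsilon_n, \tag{2}
$$

$$
I(\mathbf X;O)\le (n+\mathsf d_{\max})\log\Big(1+\sum_\ell\gamma_\ell\Big)+n\epsilon_n. \tag{3}
$$

*If $W$ determines $\mathbf X_k$ for every $k\ne\ell$, then*

$$
I(\mathbf X;O|W)=I(\mathbf X_\ell;\mathbf Y_\ell|W). \tag{4}
$$

*Proof.* First let $W$ be constant. For a matrix $M$ and white noise $\mathbf Z$, the statistic $M^\dagger(M\mathbf X+\mathbf Z)$ is sufficient for $\mathbf X$. Hence $I(\mathbf X;M\mathbf X+\mathbf Z)$ depends on $M$ only through $J=M^\dagger M$. Denote it by $\Phi(J)$.

Stacking two matrices adds their Gram matrices, and the two outputs are independent given $\mathbf X$. Therefore

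$$
\Phi(J)\le\Phi(J+J')\le\Phi(J)+\Phi(J'),\qquad J,J'\succeq0. \tag{5}
$$

Moreover, $\Phi$ is concave [18], [19]. A proof is included in the Appendix.

The Gram matrix $J(\tau)$ of the channel (1) has blocks $T_{\tau_k}^\dagger T_{\tau_\ell}$. Let $\bar T=\mathbb E\,T_{\tau_1}$ and $B=\bar T^\dagger\bar T$. The diagonal blocks of $\mathbb EJ(\tau)$ equal $I_n$, and the other blocks equal $B$. Thus $\mathbb EJ(\tau)\preceq I+\mathbf 1\mathbf 1^{\mathsf T}\otimes B$, and

$$
I(\mathbf X;O)=\mathbb E\,\Phi(J(\tau))\overset{(a)}\le\Phi(\mathbb EJ(\tau))\overset{(b)}\le\Phi(I)+\Phi(\mathbf 1\mathbf 1^{\mathsf T}\otimes B),
$$

where (a) is concavity and (b) uses (5). The first term is $I(\mathbf X;\mathbf Y_1,\dots,\mathbf Y_K)$.

To bound the second term, put $\mathbf S=\sum_\ell\mathbf X_\ell$ and $\Psi=\mathbb E[\mathbf S\mathbf S^\dagger]$. The term equals $I(\mathbf S;\bar T\mathbf S+\mathbf Z)$, which is at most $\log\det(I+\bar T\Psi\bar T^\dagger)$. If $\sigma_i$ are the singular values of $\bar T\Psi^{1/2}$, then

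$$
\log\det(I+\bar T\Psi\bar T^\dagger)=\sum_i\log(1+\sigma_i^2)\le\sum_i\sigma_i\le\|\bar T\|_F\sqrt{\mathbb E\|\mathbf S\|^2}. \tag{6}
$$

Each column of $\bar T$ has $\mathsf d_{\max}+1$ nonzero entries, all equal to $1/(\mathsf d_{\max}+1)$, so $\|\bar T\|_F^2=n/(\mathsf d_{\max}+1)$. Also $\mathbb E\|\mathbf S\|^2\le n(\sum_\ell\sqrt{\gamma_\ell})^2$. Hence (6) is at most $n\epsilon_n$. For general $W$, apply the argument up to (6) conditionally on $W$, and average using concavity of the square root. This proves (2).

For (3), let $\Psi_0=\sum_\ell\mathbb E[T_{\tau_\ell}\mathbf X_\ell\mathbf X_\ell^\dagger T_{\tau_\ell}^\dagger]$. Then

$$
\mathbb E[\mathbf Y\mathbf Y^\dagger]=I+\Psi_0+\sum_{k\ne\ell}\bar T\,\mathbb E[\mathbf X_k\mathbf X_\ell^\dagger]\,\bar T^\dagger\preceq I+\Psi_0+\bar T\Psi\bar T^\dagger .
$$

Consequently,

$$
I(\mathbf X;O)\le h(\mathbf Y)-h(\mathbf Z)\le\log\det(I+\Psi_0)+\log\det(I+\bar T\Psi\bar T^\dagger).
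$$

Now (3) follows from $\operatorname{tr}\Psi_0\le n\sum_\ell\gamma_\ell$ and (6).

For (4), subtract the known inputs from $\mathbf Y$ and apply $T_{\tau_\ell}^\dagger$. The result is a sufficient statistic, and it equals $\mathbf X_\ell$ plus independent white noise. ∎

Inequality (3) is a version of the sum bound of [1]. The lossy converses also need (2) and (4).

## III. Converse

Fix a sequence of codes that achieves $D$. With random offsets, the reconstructions are functions of $O$ and still have distortions at most $D_\ell+o(1)$. Since $\mathbf X$ is a function of $\mathbf U$, we may replace inputs by sources in the mutual informations of Lemma 4 whenever $(W,\mathbf U)$ is independent of the offsets and noises. By (3),

$$
r\triangleq\tfrac1mI(\mathbf U;O)\le C_{[1,K]}+o(1). \tag{7}
$$

For $K=2$, define

$$
a_1=\tfrac1mI(\mathbf U_1;\mathbf Y_1|\mathbf U_2),\qquad a_2=\tfrac1mI(\mathbf U_2;\mathbf Y_2|\mathbf U_1),
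$$

$$
b_\ell=\tfrac1mI(\mathbf U_\ell;\mathbf Y_\ell),\qquad \bar r=\tfrac1mI(\mathbf U;\mathbf Y_1,\mathbf Y_2).
$$

Inequality (2), the independence of the parallel noises, and the power constraints give

$$
r\le\bar r+o(1),\qquad \bar r\le b_1+b_2,\qquad b_\ell\le C_\ell+o(1). \tag{8}
$$

The chain rule and (4) give

$$
\tfrac1mI(\mathbf U_1;O)=r-a_2,\qquad \tfrac1mI(\mathbf U_2;O)=r-a_1. \tag{9}
$$

### A. Two Gaussian sources

For $|\rho|<1$, let

$$
\varphi_\rho(x)=\tfrac12\log\big(\rho^2+(1-\rho^2)e^{2x}\big).
$$

This function is increasing, convex and 1-Lipschitz. We use the following known inequality.

**Lemma 5** (Courtade and Jiao [14]; [15, Proposition 1]). *Let $(\mathbf A,\mathbf B)$ consist of $m$ i.i.d. jointly Gaussian pairs with correlation $\rho$. If $V_1-\mathbf A-\mathbf B-V_2$ is a Markov chain and $I(\mathbf A,\mathbf B;V_1,V_2)<\infty$, then*

$$
\tfrac1mI(\mathbf A;V_1|\mathbf B)+\tfrac1mI(\mathbf B;V_2|\mathbf A)\ge\varphi_\rho\big(\tfrac1mI(\mathbf A,\mathbf B;V_1,V_2)\big).
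$$

In [15] this is written as $e^{-2y/m}\ge\rho^2e^{-2x/m}+1-\rho^2$, with $x=I(\mathbf A;V_1)+I(\mathbf B;V_2|V_1)$ and $y=I(\mathbf B;V_1)+I(\mathbf A;V_2|V_1)$. The forms agree because the Markov chain gives $x=I(\mathbf A,\mathbf B;V_1,V_2)$ and $x-y=I(\mathbf A;V_1|\mathbf B)+I(\mathbf B;V_2|\mathbf A)$.

**Lemma 6.** *Let $U_1,U_2$ be jointly Gaussian with unit variances and correlation $|\rho|<1$. If $(D_1,D_2)$ is achievable, then some $(R_1,R_2)\in\mathcal C$ satisfies*

$$
\begin{aligned}
D_1&\ge e^{-2R_1}\big(1-\rho^2+\rho^2e^{-2R_2}\big),\\
D_2&\ge e^{-2R_2}\big(1-\rho^2+\rho^2e^{-2R_1}\big),\\
D_1D_2&\ge e^{-2(R_1+R_2)}\big(1-\rho^2+\rho^2e^{-2(R_1+R_2)}\big).
\end{aligned}\tag{10}
$$

*Proof.* The quantities $r,\bar r,a_\ell,b_\ell$ are bounded. Pass to a subsequence on which they converge, and use the same letters for the limits.

Apply Lemma 5 to $\mathbf Y_1-\mathbf U_1-\mathbf U_2-\mathbf Y_2$, and again with either output replaced by a constant. Using (8), we obtain

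$$
a_1+a_2\ge\varphi_\rho(\bar r)\ge\varphi_\rho(r),\qquad a_\ell\ge\varphi_\rho(b_\ell).
$$

Since $r\le b_1+b_2$, we can choose $R_\ell\in[0,b_\ell]$ with $R_1+R_2=r$. This pair lies in $\mathcal C$ by (7) and (8), and $a_\ell\ge\varphi_\rho(R_\ell)$.

We finish as in Courtade's proof of the source coding converse [15]. The Gaussian rate-distortion bound and (9) give $D_1\ge e^{-2(r-a_2)}$ and $D_2\ge e^{-2(r-a_1)}$. Hence

$$
D_1\ge e^{-2r+2\varphi_\rho(R_2)},\qquad D_2\ge e^{-2r+2\varphi_\rho(R_1)},\qquad D_1D_2\ge e^{-4r+2\varphi_\rho(r)},
$$

which is (10). ∎

### B. Two finite-alphabet sources

Let $\mathcal D_{\log}$ be the closure of the set of pairs $(D_1,D_2)$ for which there are finite-valued $Q,V_1,V_2$, with joint law $p(q)p(u_1,u_2)p(v_1|u_1,q)p(v_2|u_2,q)$, such that $D_\ell\ge H(U_\ell|V_1,V_2,Q)$ for $\ell=1,2$ and

$$
\begin{aligned}
I(U_1;V_1|V_2,Q)&\le C_1,\\
I(U_2;V_2|V_1,Q)&\le C_2,\\
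I(U_1,U_2;V_1,V_2|Q)&\le C_{12}.
\end{aligned}\tag{11}
$$

**Lemma 7.** *Under logarithmic loss, every achievable pair belongs to $\mathcal D_{\log}$.*

*Proof.* Let $V_\ell$ be a finite quantization of $\mathbf Y_\ell$, fine enough that $I(\mathbf U;V_1,V_2)\ge m\bar r-1$. Define $a'_\ell,b'_\ell,\bar r'$ with $V_\ell$ in place of $\mathbf Y_\ell$. Then $a'_\ell\le a_\ell$, and (8) holds for the primed quantities.

We use the auxiliary variable of Courtade and Weissman [13]. Let

$$
Q_i=(U_1[1],\dots,U_1[i-1],U_2[i+1],\dots,U_2[m]).
$$

Take an independent index $\iota$ uniform on $[1,m]$, and set $Q=(\iota,Q_\iota)$ and $U_\ell=U_\ell[\iota]$. Given $Q_i$, the pair $U[i]$, the future of $\mathbf U_1$ and the past of $\mathbf U_2$ are mutually independent. Thus the joint law has the required form.

Expand mutual informations by the chain rule, forward in time for $\mathbf U_1$ and backward for $\mathbf U_2$. Since $Q_i$ is independent of $U[i]$, any $V$ defined with the block satisfies

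$$
\tfrac1mI(\mathbf U_\ell;V)\le I(U_\ell;V|Q). \tag{12}
$$

In the expansion of $a_1'$, the past of $\mathbf U_2$ can be dropped from the conditioning: given the past of $\mathbf U_1$, it is independent of the other variables in that term. The same holds for $a_2'$ with time reversed. Hence

$$
a_1'=I(U_1;V_1|U_2,Q),\qquad a_2'=I(U_2;V_2|U_1,Q). \tag{13}
$$

These test channels may violate (11), so we weaken them. Let $V_\ell^{t_\ell}$ equal $V_\ell$ with probability $t_\ell$ and an erasure otherwise, independently of everything else. Put

$$
G(t_1,t_2)=I(U_1,U_2;V_1^{t_1},V_2^{t_2}|Q)=t_1G(1,0)+t_2G(0,1)-t_1t_2I(V_1;V_2|Q).
$$

By (12), $G(1,0)\ge b_1'$ and $G(0,1)\ge b_2'$. Since $\bar r'=\frac1mI(\mathbf U_1;V_1,V_2)+a_2'$, (12) and (13) also give $G(1,1)\ge\bar r'$. By (7) and (8),

$$
\mu\triangleq\min\{C_{12},\ G(1,1),\ C_1+G(0,1),\ C_2+G(1,0)\}\ge r-o(1).
$$

For the erased variables, the three constraints (11) read

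$$
G(t_1,t_2)-G(0,t_2)\le C_1,\quad G(t_1,t_2)-G(t_1,0)\le C_2,\quad G(t_1,t_2)\le C_{12}.
$$

They define a compact subset of $[0,1]^2$ that contains the origin. Choose a point $t$ of it that maximizes $t_1+t_2$. We claim that $G(t)\ge\mu$.

This is clear if the third constraint is tight. Otherwise, for each $\ell$, either $t_\ell=1$ or constraint $\ell$ is tight, because raising $t_\ell$ does not increase the left side of the other user's constraint. There are three cases.

- If $t=(1,1)$, then $G(t)=G(1,1)$.
- If $t_2=1$ and the first constraint is tight, then $G(t)=C_1+G(0,1)$. The case with the users exchanged is the same.
- If both are tight, then $C_1+C_2=2G(t)-G(t_1,0)-G(0,t_2)\le G(t)$, and $C_{12}\le C_1+C_2$.

This proves the claim. Finally,

$$
\begin{aligned}
H(U_1|V_1^{t_1},V_2^{t_2},Q)&=H(U_1)-G(t)+t_2a_2'\\
&\le H(U_1)-r+a_2+o(1)\\
&\overset{(a)}=\tfrac1mH(\mathbf U_1|O)+o(1)\overset{(b)}\le D_1+o(1).
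\end{aligned}
$$

Here (a) is (9), and (b) holds because the expected loss at time $i$ is at least $H(U_1[i]|O)$. The same argument applies to $U_2$, and $\mathcal D_{\log}$ is closed. ∎

### C. Any number of Gaussian sources

Let $U\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and put $\Theta=\Sigma^{-1}$. Given $D$ with positive entries, maximize

$$
\log\det\Lambda-\sum_\ell D_\ell\Lambda_{\ell\ell}
$$

over positive definite matrices $\Lambda$ that agree with $\Theta$ off the diagonal. The objective is strictly concave, and its superlevel sets are compact by Hadamard's inequality. Thus there is a unique maximizer, which is continuous in $D$ and is characterized by

$$
\Lambda=\Theta+\operatorname{diag}(\lambda_1,\dots,\lambda_K),\qquad(\Lambda^{-1})_{\ell\ell}=D_\ell. \tag{14}
$$

Define $R^*(D)=\frac12\log(\det\Lambda/\det\Theta)$.

**Definition 8.** The vector $D$ is *regular* if all $\lambda_\ell\ge0$ and

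$$
\sum_{k<\ell}|\Theta_{k\ell}|\sqrt{D_kD_\ell}\le\tfrac18. \tag{15}
$$

Since $\Lambda_{\ell\ell}\ge1/D_\ell$, every sufficiently small $D$ is regular.

When all $\lambda_\ell\ge0$, $R^*(D)$ is a Berger–Tung sum rate. Conditions for its optimality over noiseless links appear in [12], [16], [17]. As in [12], we combine a centralized bound with control of the error correlations. Here that control comes from Lemma 4.

**Lemma 9.** *If a regular vector $D$ is achievable, then $R^*(D)\le C_{[1,K]}$.*

*Proof.* Rescale the sources so that $\Lambda=I+A$, where $A$ has zero diagonal. By (15) and $\Lambda_{\ell\ell}\ge1/D_\ell$,

$$
\sum_{k\ne\ell}|A_{k\ell}|\le\tfrac14,\qquad\max_k\sum_\ell|A_{k\ell}|\le\tfrac18. \tag{16}
$$

Let $e[i]=U[i]-\hat U[i]$, and define

$$
M=\frac1m\sum_i\mathbb E\big[e[i]e[i]^{\mathsf T}\big]-\Lambda^{-1},\qquad F=\Lambda M\Lambda .
$$

The distortion constraints say that $M_{\ell\ell}\le o(1)$. In particular, $M$ is bounded.

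*Step 1: A reference law.* Let $\mathsf P$ be the true law of $(O,\mathbf U)$. Under the reference law $\mathsf Q$, the observation $O$ has its true marginal, and given $O$ the vectors $U[i]$ are independent with laws $\mathcal N(\hat U[i],\Lambda^{-1})$. Writing out the Gaussian density gives

$$
\Delta\triangleq\tfrac1mD_{\rm KL}(\mathsf P\|\mathsf Q)=r-R^*(D)+\tfrac12\operatorname{tr}(\Lambda M). \tag{17}
$$

By (7), it suffices to prove that $\operatorname{tr}(\Lambda M)\le2\Delta$ in the limit.

*Step 2: A genie.* Fix $k\ne\ell$ and $\sigma\in\{-1,1\}$. Let $v\in\mathbb R^K$ have $v_k=1$, $v_\ell=\sigma$ and all other entries zero. Under both laws, adjoin

$$
V[i]=v^{\mathsf T}U[i]+\eta[i],
$$

where the $\eta[i]$ are i.i.d. standard Gaussians, independent of everything else. This leaves the relative entropy unchanged. Put $\Theta'=\Theta+vv^{\mathsf T}$ and $\Lambda'=\Lambda+vv^{\mathsf T}$. Then

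$$
\Lambda'_{\{k,\ell\}}=2\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad t=\frac{A_{k\ell}+\sigma}{2},\qquad\frac7{16}\le\sigma t\le\frac9{16}. \tag{18}
$$

For nonempty $\mathcal A\subseteq\{k,\ell\}$, let $W_{\mathcal A}=(\mathbf U_{\mathcal A^c},\mathbf V)$, with the complement taken in $[1,K]$. Let $m s_{\mathcal A}$ be the conditional relative entropy between $\mathsf P$ and $\mathsf Q$ for $\mathbf U_{\mathcal A}$ given $(W_{\mathcal A},O)$. By the chain rule,

$$
0\le s_k,\,s_\ell\le s_{k\ell}\le\Delta. \tag{19}
$$

Under $\mathsf P$, given $W_{\mathcal A}$, the vectors $U_{\mathcal A}[i]$ are independent Gaussians with inverse covariance $\Theta'_{\mathcal A}$. Under $\mathsf Q$, given $(W_{\mathcal A},O)$, they are independent Gaussians with inverse covariance $\Lambda'_{\mathcal A}$. The deviation of $U_{\mathcal A}[i]$ from the latter conditional mean is $(\Lambda'_{\mathcal A})^{-1}\xi_{\mathcal A}[i]$, where

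$$
\xi[i]=\Lambda e[i]-v\eta[i]
$$

is the gradient in $U[i]$ of the negative log-density of $\mathsf Q$. Under $\mathsf P$, the time average of $\mathbb E[\xi[i]\xi[i]^{\mathsf T}]$ is $\Lambda'+F$. The calculation that gave (17) therefore gives

$$
x_{\mathcal A}\triangleq\tfrac1mI(\mathbf U_{\mathcal A};O|W_{\mathcal A})=x^*_{\mathcal A}-\tfrac12\operatorname{tr}\big((\Lambda'_{\mathcal A})^{-1}F_{\mathcal A}\big)+s_{\mathcal A}, \tag{20}
$$

where $x^*_{\mathcal A}=\frac12\log(\det\Lambda'_{\mathcal A}/\det\Theta'_{\mathcal A})$.

*Step 3: The off-diagonal entries of $F$.* Given $W_{\{k,\ell\}}$, all inputs except $\mathbf X_k,\mathbf X_\ell$ are known. Up to known means, $(\mathbf U_k,\mathbf U_\ell)$ then consists of i.i.d. Gaussian pairs with squared correlation

$$
\rho^2=(\Theta'_{k\ell})^2/(\Theta'_{kk}\Theta'_{\ell\ell}).
$$

Apply Lemma 5 to the parallel outputs for each value of $W_{\{k,\ell\}}$, and average using convexity of $\varphi_\rho$. Then use (4) on the left side and (2) on the right. The result is

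$$
x_k+x_\ell\ge\varphi_\rho(x_{k\ell})-o(1).
$$

Because $\Theta'_{k\ell}=\Lambda'_{k\ell}$, direct substitution shows that $\varphi_\rho(x^*_{k\ell})=x_k^*+x_\ell^*$ and $\varphi_\rho'(x^*_{k\ell})=1-t^2$. A convex function lies above its tangent, so

$$
(x_k-x_k^*)+(x_\ell-x_\ell^*)\ge(1-t^2)(x_{k\ell}-x_{k\ell}^*)-o(1).
$$

Inserting (18) and (20),

$$
-\frac{F_{kk}+F_{\ell\ell}}4+s_k+s_\ell\ge-\frac{F_{kk}+F_{\ell\ell}-2tF_{k\ell}}4+(1-t^2)s_{k\ell}-o(1).
$$

The diagonal entries cancel, and (19) gives $tF_{k\ell}\le2(1+t^2)\Delta+o(1)$. This holds for both signs $\sigma$, and $2(1+t^2)/|t|<11/2$ on the range in (18). Thus

$$
|F_{k\ell}|\le\tfrac{11}2\Delta+o(1),\qquad k\ne\ell. \tag{21}
$$

*Step 4: The trace.* Pass to a subsequence on which $M$, $r$ and $\Delta$ converge, and take limits. Put $\alpha=\max_\ell|M_{\ell\ell}|$ and $\beta=\max_{k\ne\ell}|M_{k\ell}|$. The diagonal of $M$ is nonpositive, so (16) gives

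$$
\operatorname{tr}(\Lambda M)=\operatorname{tr}M+\operatorname{tr}(AM)\le-\alpha+\beta/4 .
$$

If $\beta\le\alpha$, this is at most zero. Otherwise, the identity $M=F-AM-MA-AMA$, together with (16) and (21), yields

$$
\beta\le\tfrac{11}2\Delta+\big(\tfrac18+\tfrac18+\tfrac1{64}\big)\beta,
$$

and hence $\beta\le8\Delta$. In both cases $\operatorname{tr}(\Lambda M)\le2\Delta$. By (17) and (7), $R^*(D)\le r\le C_{[1,K]}$. ∎

## IV. Achievability

The direct parts use known source codes and the tandem construction of [1].

*Source Coding:* We need three instances of the Berger–Tung inner bound [20], each understood up to arbitrarily small slack in rates and distortions.

- **Two Gaussian sources.** Every nonnegative rate pair satisfying (10) attains $(D_1,D_2)$ [12, Theorem 1]. The last inequality in (10) is the sum-rate condition of [12], solved for $D_1D_2$.

- **Logarithmic loss.** The distortions $H(U_\ell|V_1,V_2,Q)$ are attained if $R_1$, $R_2$ and $R_1+R_2$ are at least the respective left sides of (11) [13]. Call those left sides $I_1,I_2,I_{12}$. When (11) holds, we have $I_1+I_2\le I_{12}\le C_{12}\le C_1+C_2$. We can then choose $R_\ell\in[I_\ell,C_\ell]$ with $R_1+R_2=I_{12}$, and this pair lies in $\mathcal C$.

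- **$K$ Gaussian sources.** For regular $D$, take $V_\ell=\sqrt{\lambda_\ell}\,U_\ell+N_\ell$, with independent standard Gaussians $N_\ell$. The error covariance is $\Lambda^{-1}$, so $D$ is attained (see [16], [17]) at the rates

$$
R_\ell=I(U_\ell;V_\ell|V_1,\dots,V_{\ell-1}),\qquad\sum_\ell R_\ell=R^*(D). \tag{22}
$$

In (22), other orderings of the users and time sharing among them are also allowed.

*Channel Coding:* Take a rate vector that satisfies all the upper constraints of $\mathcal C$ strictly. Draw independent Gaussian codebooks with powers slightly below $\gamma_\ell$, and replace any codeword that violates its power constraint by zero. The receiver keeps only the outputs at times $\mathsf d_{\max},\dots,n-1$.

For each offset vector, this is the usual ensemble for a synchronous MAC of length $n-\mathsf d_{\max}$, apart from replacements of exponentially small probability. Its error probability is exponentially small [21] and does not depend on the transmitted indices. There are only $(\mathsf d_{\max}+1)^K$ offset vectors. Hence, for any distribution of the indices, some codebooks have vanishing error probability at all offsets.

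**Lemma 10.** *A distortion vector that is achievable by separation is achievable over the TA-MAC by a source code followed by a channel code.*

*Proof.* Repeat a fixed source code whose rates and distortions are close to their targets. Leave a small fraction of the source blocks undescribed, so that the rate constraints hold strictly, and send the indices with the channel code above.

The source code has finitely many reconstruction values. Under logarithmic loss, mix each with a small multiple of the uniform distribution. The per-letter distortion then has a bounded second moment whichever indices are decoded. By the Cauchy–Schwarz inequality, channel errors add $o(1)$ to the distortion, uniformly over the offsets. Letting the slacks tend to zero completes the proof. ∎

## V. Separation Theorems

All three theorems concern the TA-MAC of Section II, with $\mathsf d_{\max}(n)\to\infty$ and $\mathsf d_{\max}(n)/n\to0$.

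**Theorem 11** (Two Gaussian sources). *Let $U_1,U_2$ be jointly Gaussian with unit variances and correlation $|\rho|<1$. For all $\gamma_1,\gamma_2,\kappa>0$, a squared-error pair $(D_1,D_2)$ is achievable if and only if (10) holds for some $(R_1,R_2)\in\mathcal C$. Every achievable pair is achievable by separation.*

*If $\gamma_1=\gamma_2=\gamma$, the least common distortion is*

$$
D^*=\sqrt{q(1-\rho^2+\rho^2q)},\qquad q=(1+2\gamma)^{-2\kappa}. \tag{23}
$$

*Proof.* The first part follows from Lemma 6 and Section IV. The last inequality in (10) shows that (23) is a lower bound. For attainment take $R_1=R_2=C_{12}/2$. The first two inequalities in (10) then hold because $1-\rho^2+\rho^2\sqrt q\le\sqrt{1-\rho^2+\rho^2q}$. ∎

The choice $\kappa=1/2$ gives one real channel dimension per source pair, as in [7]. Then (23) becomes

$$
D^*=\frac{\sqrt{1+2\gamma(1-\rho^2)}}{1+2\gamma}.
$$

This is the separation benchmark of [7, Corollary 4.2]. Synchronous codes beat it for every $\rho>0$ and $\gamma>0$ [7, Corollary 4.5]. Theorem 11 shows that the whole improvement is lost under asynchronism, however slowly $\mathsf d_{\max}$ grows.

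**Theorem 12** (Logarithmic loss). *For any two memoryless finite-alphabet sources and all $\gamma_1,\gamma_2,\kappa>0$, the achievable distortion region under logarithmic loss is $\mathcal D_{\log}$. Every point of it is achievable by separation.*

*Proof.* Combine Lemma 7 with Section IV. ∎

**Theorem 13** ($K$ Gaussian sources). *Fix a covariance $\Sigma\succ0$, a ratio $\kappa>0$, and vectors $p,w$ with positive entries. Let $\gamma_\ell=sp_\ell$, and let $\delta^*(s)$ be the infimum of those $\delta$ for which the squared-error vector $\delta w$ is achievable. There is a finite $s_0$ such that, for every $s>s_0$, the vector $\delta^*(s)w$ is achievable by separation and*

$$
R^*\big(\delta^*(s)w\big)=\kappa\log\Big(1+s\sum_\ell p_\ell\Big). \tag{24}
$$

*One can take $s_0=0$ if the sources are exchangeable with unit variances, $p=w=(1,\dots,1)$, and $K(K-1)|\Theta_{12}|\le1/4$.*

*Proof.* Choose $\delta_0$ so that $\delta w$ is regular for $0<\delta\le\delta_0$. On this interval $R^*(\delta w)$ is continuous, and Hadamard's inequality for $\Lambda^{-1}$ gives

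$$
R^*(\delta w)\ge\tfrac K2\log(1/\delta)-O(1). \tag{25}
$$

For large $s$, the equation $R^*(\delta w)=C_{[1,K]}$ therefore has a smallest root $\delta_s\in(0,\delta_0]$. By Lemma 9, no $\delta w$ with $\delta<\delta_s$ is achievable.

It remains to show that the rates (22) for $\delta_sw$ lie in $\mathcal C$. Their sum is $C_{[1,K]}$. By (16), $\Lambda\succeq\frac78\operatorname{diag}(\Lambda)$, so $\lambda_\ell\le\Lambda_{\ell\ell}\le8/(7\delta_sw_\ell)$. Together with (25), this gives

$$
R_\ell\le\tfrac12\log(1+\lambda_\ell\Sigma_{\ell\ell})\le\tfrac12\log(1/\delta_s)+O(1)\le\tfrac\kappa K\log s+O(1).
$$

A nonempty proper subset $\mathcal S$ thus has total rate at most $\frac{K-1}K\kappa\log s+O(1)$, whereas $C_{\mathcal S}=\kappa\log s+O(1)$. All constraints hold for large $s$, and $\delta^*(s)=\delta_s$.

In the exchangeable case, take $\Lambda=\Theta+\lambda I$. As $\lambda$ runs from $0$ to $\infty$, the common distortion decreases from $1$ to $0$, and $R^*$ increases from $0$ to $\infty$. All these distortion vectors are regular. Averaging (22) over the orderings gives the equal rates $R^*/K$. At $R^*=C_{[1,K]}$ they lie in $\mathcal C$, since $|\mathcal S|C_{[1,K]}/K\le C_{\mathcal S}$ by concavity. ∎

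The next two examples show that the restrictions on the fidelity criterion and on the network cannot simply be dropped.

**Remark 14** (Other fidelity criteria). Let $U_1,U_2$ be independent $\mathcal{CN}(0,1)$ sources, with $\kappa=1$ and $\gamma_1=\gamma_2=\gamma$. For each source pair, the decoder chooses a phase $\theta$ and a number $\hat u$, and incurs the loss $|U_1+e^{j\theta}U_2-\hat u|^2$.

Let the encoders place their uncoded symbols on discrete Fourier subcarriers, with a cyclic prefix of length $\mathsf d_{\max}$. For all but $o(n)$ source pairs, the receiver obtains $\sqrt\gamma(U_1+e^{j\theta}U_2)+Z$ with a known $\theta$. The loss tends to $2/(1+2\gamma)$.

Under separation, the sources remain independent given the two indices. The loss is therefore at least $e^{-R_1}+e^{-R_2}\ge2/\sqrt{1+2\gamma}$, which is strictly larger.

**Remark 15** (A relay). Consider the relay network of [1] with the sources of Theorem 11, $\rho\ne0$, and no direct links. Let the relay-to-destination SNR be $\gamma_{\mathsf R}$, and put $q=(1+\gamma_{\mathsf R})^{-2\kappa}$. If the destination recovers the indices of a distributed source code, then by [12] the common distortion is at least $\sqrt{q(1-\rho^2+\rho^2q)}$.

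The relay can instead decode fine quantizations of both sources, compress them jointly, and forward the result in the next block. As the source-to-relay gains grow, the distortion approaches the centralized value $\sqrt{q(1-\rho^2)}$, provided this is below $1-|\rho|$ [7, Theorem 3.1]. Thus lossy separation can fail with a relay even when the gain conditions of [1] hold.

## VI. Conclusion

On the Gaussian MAC with unbounded, sublinear offsets, separation attains the entire distortion region for two nondegenerate Gaussian sources under squared error, and for two finite-alphabet sources under logarithmic loss. For any number of nondegenerate Gaussian sources with fixed power and distortion ratios, it is exactly optimal above a finite SNR. These results follow from comparing the asynchronous channel with parallel channels, which makes source coding inequalities available despite the interference. We have not determined the full distortion region for three or more users.

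## Appendix: Concavity of $\Phi$

Identifying $\mathbb C^a$ with $\mathbb R^{2a}$ acts linearly on Gram matrices, so it suffices to treat a real vector $X$ in standard Gaussian noise.

First let $X$ have finite support, and let $J\succ0$. Define

$$
w_x(J,y)=p(x)\exp\big(x^{\mathsf T}y-\tfrac12x^{\mathsf T}Jx\big),\qquad L=\sum_xw_x .
$$

The sufficient statistic $JX+J^{1/2}Z$ has density $L$ with respect to $\mathcal N(0,J)$. Writing $\mathbb E_J$ for expectation over $y\sim\mathcal N(0,J)$, we have

$$
\Phi(J)=\tfrac12\mathbb E[X^{\mathsf T}JX]-\mathbb E_J[L\log L].
$$

Fix a symmetric matrix $H$, and let $\partial_H$ denote differentiation in $J$ along $H$. For smooth $f(J,y)$ whose derivatives grow at most exponentially in $y$, the heat equation gives

$$
\partial_H\mathbb E_J[f]=\mathbb E_J[\mathcal Lf],\qquad\mathcal L=\partial_H+\tfrac12\sum_{a,b}H_{ab}\,\partial_{y_a}\partial_{y_b}.
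$$

Since $\mathcal Lw_x=0$, a smooth function $\psi$ of the weights satisfies

$$
\mathcal L\psi=\tfrac12\sum_{x,x'}\frac{\partial^2\psi}{\partial w_x\partial w_{x'}}\,w_xw_{x'}\,x^{\mathsf T}Hx'.
$$

Let $\mu$ and $\Gamma$ be the mean and covariance of the probability mass function $w_x/L$. The second derivatives of $L\log L$ in the weights are $1/L$. Those of $L\mu^{\mathsf T}H\mu$ are $2(x-\mu)^{\mathsf T}H(x'-\mu)/L$. Hence

$$
\mathcal L(L\log L)=\tfrac12L\mu^{\mathsf T}H\mu,\qquad\mathcal L(L\mu^{\mathsf T}H\mu)=L\operatorname{tr}(H\Gamma H\Gamma),
$$

and so

$$
\partial_H^2\Phi(J)=-\tfrac12\mathbb E_J\big[L\,\|\Gamma^{1/2}H\Gamma^{1/2}\|_F^2\big]\le0.
$$

Continuity extends concavity to all $J\succeq0$.

For general $X$ with finite second moment, take finitely supported $X_j\to X$ in mean square. Lower semicontinuity of mutual information gives $\Phi_X(J)\le\liminf_j\Phi_{X_j}(J)$. On the other hand,

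$$
\Phi_{X_j}(J)=\tfrac12\mathbb E[X_j^{\mathsf T}JX_j]-D_{\rm KL}\big(P_{J^{1/2}X_j+Z}\,\big\|\,P_Z\big),
$$

so lower semicontinuity of relative entropy gives $\limsup_j\Phi_{X_j}(J)\le\Phi_X(J)$. Thus $\Phi_X$ is a pointwise limit of concave functions. ∎

## References

Statement numbers refer to the arXiv versions where these are listed.

[1] H. Ebrahimzadeh Saffar, M. Badiei Khuzani, and P. Mitran, "Time-asynchronous Gaussian multiple access relay channel with correlated sources," arXiv:1408.1750, 2014.

[2] T. M. Cover, R. J. McEliece, and E. C. Posner, "Asynchronous multiple-access channel capacity," *IEEE Trans. Inf. Theory*, 1981.

[3] J. Y. N. Hui and P. A. Humblet, "The capacity region of the totally asynchronous multiple-access channel," *IEEE Trans. Inf. Theory*, 1985.

[4] T. M. Cover, A. El Gamal, and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, 1980.

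[5] F. Abi Abdallah, R. Knopp, and G. Caire, "Transmission of correlated sources over Gaussian multiple-access channels with phase shifts," *Proc. Allerton Conf.*, 2008.

[6] H. Ebrahimzadeh Saffar, E. Haj Mirza Alian, and P. Mitran, "Separation theorems for phase-incoherent multiple-user channels," arXiv:1110.3062, 2011.

[7] A. Lapidoth and S. Tinguely, "Sending a bivariate Gaussian over a Gaussian MAC," *IEEE Trans. Inf. Theory*, 2010; arXiv:0901.3314.

[8] J.-J. Xiao and Z.-Q. Luo, "Multiterminal source-channel communication over an orthogonal multiple-access channel," *IEEE Trans. Inf. Theory*, 2007.

[9] C. Tian, J. Chen, S. N. Diggavi, and S. Shamai, "Optimality and approximate optimality of source-channel separation in networks," *IEEE Trans. Inf. Theory*, 2014.

[10] B. Güler, D. Gündüz, and A. Yener, "Lossy coding of correlated sources over a multiple access channel: Necessary conditions and separation results," arXiv:1612.05225, 2016.

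[11] Y. Oohama, "Gaussian multiterminal source coding," *IEEE Trans. Inf. Theory*, 1997.

[12] A. B. Wagner, S. Tavildar, and P. Viswanath, "Rate region of the quadratic Gaussian two-encoder source-coding problem," *IEEE Trans. Inf. Theory*, 2008; arXiv:cs/0510095.

[13] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, 2014.

[14] T. A. Courtade and J. Jiao, "An extremal inequality for long Markov chains," *Proc. Allerton Conf.*, 2014.

[15] T. A. Courtade, "Strengthening the entropy power inequality," arXiv:1602.03033, 2016; journal version, "A strong entropy power inequality," *IEEE Trans. Inf. Theory*, 2018.

[16] J. Wang, J. Chen, and X. Wu, "On the sum rate of Gaussian multiterminal source coding: New proofs and results," *IEEE Trans. Inf. Theory*, 2010.

[17] Y. Yang, Y. Zhang, and Z. Xiong, "A new sufficient condition for sum-rate tightness in quadratic Gaussian multiterminal source coding," arXiv:1009.2077, 2010.

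[18] M. Lamarca, "Linear precoding for mutual information maximization in MIMO systems," *Proc. ISWCS*, 2009.

[19] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," *Proc. IEEE ISIT*, 2018.

[20] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, *Multiterminal Source Coding*, Ph.D. thesis, Cornell University, 1978.

[21] R. G. Gallager, "A perspective on multiaccess channels," *IEEE Trans. Inf. Theory*, 1985.
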